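# A Short Proof of Impulse Response Sufficiency for Transmission Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegner, Lieb, Smeekes and Wilms prove that, in a structural vector autoregression with orthonormal white-noise shocks and a non-singular contemporaneous matrix, every transmission effect is a function of the structural and Cholesky impulse responses. We prove this theorem in a few lines under the same assumptions. Rescaled to have a unit diagonal, the stacked Cholesky response matrix equals $(I-B)^{-1}$, where $B$ holds the coefficients of the edges between variables. One inversion therefore recovers the whole transmission graph, and with it the effect of every channel. The argument needs no Boolean algebra, no induction over channels and no potential outcomes, and it gives the function explicitly. We also give short proofs of their equivalence, decomposition and identification theorems, which allow moving average terms.

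## 1 Introduction

An impulse response function (IRF) adds up everything that happens between a shock and an outcome. Transmission channel analysis (TCA), due to Wegner, Lieb, Smeekes and Wilms (2026, henceforth WLSW), takes this sum apart. It represents the model as a weighted directed acyclic graph, calls a set of paths a channel, and measures the channel by the total weight of its paths. The central result, their Theorem 4, states that in a structural vector autoregression (SVAR) the effect of any channel can be computed from structural and Cholesky IRFs alone. This is what makes TCA possible with local projections.

The only proof known to us is that of WLSW, which works channel by channel. It encodes a channel as a Boolean formula and puts the formula in disjunctive normal form. It then runs one induction on the number of negations and another on the number of disjunctions. These steps draw on an eight-part lemma about path sets (their Lemma A.1) and on their decomposition theorem, which is itself derived through potential outcomes.

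Our first contribution is a proof that needs none of this. We keep the assumptions of WLSW: orthonormal white-noise shocks, a non-singular contemporaneous matrix and no moving average terms. Let $B$ and $\Omega$ collect the coefficients of the edges leaving variables and shocks, respectively. Let $\Phi$ be the structural IRF matrix, and let $M$ be the Cholesky IRF matrix with its columns scaled to give a unit diagonal. We show that

$$
B=I-M^{-1},\qquad \Omega=M^{-1}\Phi .
$$

The IRFs thus determine every edge, and so they determine the weight of every set of paths.

Our second contribution shows that the shorter proof loses no information. The Boolean expansion of WLSW involves only the IRFs of the outcome and of the variables named in the channel. We obtain the same property by inverting a submatrix of $M$. For the channel through a given set of variables, one triangular linear system then replaces an exponentially long expansion.

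For completeness we also prove the other three theorems in the main text of WLSW. These arguments are closer to the originals, and our proof of sufficiency uses none of them.

The ingredients are not new. The factorisation of the Cholesky IRF matrix in (A.2) below appears in WLSW's proof of the first part of their theorem. Our observation is that inverting it settles the second part. Reading $(I-B)^{-1}$ as a sum over paths is classical path analysis (Wright, 1934; Fox, 1980; Bollen, 1987). Passing from total to direct effects by inversion is familiar from the relation between moving average and autoregressive coefficients (Lütkepohl, 2005) and from network deconvolution (Feizi et al., 2013). Our restriction to a subset of variables is a weighted form of the latent projection of Verma and Pearl (1990); see Zhao (2024) for a matrix treatment. Dufour and Wang (2026) study a related but different decomposition, which allocates an IRF to variables instead of paths.

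Section 2 shows the idea with three variables. Section 3 gives the definitions and Section 4 the results. Section 5 treats the government spending channels of WLSW, and Section 6 concludes. The proofs are in Appendix A, beginning with that of the main theorem.

## 2 The Argument in a Simple Model

Consider the impact period of an SVAR in consumption $x_1$, investment $x_2$ and inflation $x_3$, the variables of WLSW's running example. Showing only the shock of interest, the triangular form of the model is

$$
x_1=\alpha_1\varepsilon,\qquad x_2=\beta_2x_1+\alpha_2\varepsilon,\qquad x_3=\beta_1x_1+\beta_3x_2+\alpha_3\varepsilon .
$$

Let $\phi_s$ be the response of $x_s$ to $\varepsilon$. Let $m_{sr}$ be its response to the $r$th Cholesky shock, scaled to raise $x_r$ by one. That shock enters the $r$th equation only, so $m_{21}=\beta_2$, $m_{32}=\beta_3$ and $m_{31}=\beta_1+\beta_2\beta_3$. Solving for the edges gives

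$$
\begin{aligned}
\beta_2&=m_{21}, & \beta_3&=m_{32}, & \beta_1&=m_{31}-m_{32}m_{21},\\
\alpha_1&=\phi_1, & \alpha_2&=\phi_2-\beta_2\phi_1, & \alpha_3&=\phi_3-\beta_1\phi_1-\beta_3\phi_2 .
\end{aligned}
$$

All six coefficients are known before any channel has been chosen. For instance, the path $\varepsilon\to x_1\to x_3$ has effect $\alpha_1\beta_1=\phi_1(m_{31}-m_{32}m_{21})$. The general proof is this calculation in matrix form.

## 3 The General Framework

We use the model and definitions of WLSW.

### 3.1 Dynamic Models and Impulse Responses

Let the stationary $K$-dimensional process $y_t$ satisfy

$$
A_0y_t=\sum_{m=1}^{\ell}A_my_{t-m}+\sum_{m=1}^{q}\Psi_m\varepsilon_{t-m}+\varepsilon_t . \tag{1}
$$

Set $A_m=O$ for $m>\ell$ and $\Psi_m=O$ for $m>q$. The model is an SVAR if every $\Psi_m$ is zero.

**Assumption 1.** The shocks $\varepsilon_t$ are serially uncorrelated, with mean zero and covariance matrix $I_K$.

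**Assumption 2.** The matrix $A_0$ has an inverse.

The researcher orders the variables by a permutation matrix $T$, the *transmission matrix*. Put $y_t^*=Ty_t$ and $A_m^*=A_mT'$. Write $A_0^*=QL$, with $Q$ orthogonal and $L$ lower-triangular with positive diagonal. Let $D=\operatorname{diag}(L)^{-1}$, where $\operatorname{diag}(\cdot)$ sets the off-diagonal entries of a matrix to zero.

Fix a horizon $h$ and let $n=(h+1)K$. Stack $y_t^*,\dots,y_{t+h}^*$ in $x$ and $\varepsilon_t,\dots,\varepsilon_{t+h}$ in $\varepsilon$. Multiply (1) by $DQ'$ and drop the terms dated before $t$, which play no role in impulse responses. This gives the *systems form* and the structural IRF matrix,

$$
x=Bx+\Omega\varepsilon,\qquad \Phi=(I-B)^{-1}\Omega . \tag{2}
$$

The $n\times n$ matrices $B$ and $\Omega$ are block lower-triangular. Their diagonal blocks are $I-DL$ and $DQ'$, and the blocks on their $m$th subdiagonal are $DQ'A_m^*$ and $DQ'\Psi_m$, respectively. Since $DL$ has a unit diagonal, $B$ is strictly lower-triangular. Hence $B^n=O$ and

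$$
(I-B)^{-1}=I+B+\dots+B^{n-1}. \tag{3}
$$

The *reduced form* of (1) has errors $u_t=(A_0^*)^{-1}\varepsilon_t$ with covariance matrix $\Sigma$. Its autoregressive matrices are $F_m=(A_0^*)^{-1}A_m^*$ and its moving average matrices are $\Theta_m=(A_0^*)^{-1}\Psi_mA_0^*$.

Let $\operatorname{chol}(\Sigma)$ be the unique lower-triangular matrix $R$ with positive diagonal and $RR'=\Sigma$. The *Cholesky shocks* are $\gamma_t=\operatorname{chol}(\Sigma)^{-1}u_t$. With $\gamma_t,\dots,\gamma_{t+h}$ stacked in $\gamma$, the *Cholesky IRF matrix* $\tilde\Phi$ is defined by $x=\tilde\Phi\gamma$.

### 3.2 Graphs and Transmission Channels

The graph has an edge $x_r\to x_s$ with coefficient $B_{s,r}$ for each $r<s$, and an edge $\varepsilon_i\to x_s$ with coefficient $\Omega_{s,i}$ for each date-$t$ shock $\varepsilon_i$ and each $s$. The *weight* of a path is the product of its coefficients. For a set of paths $P$ and a shock size $\xi$, the *effect* $\mathcal Q_\xi(P)$ is $\xi$ times the sum of their weights. The set of all paths from $u$ to $v$ is written $\mathcal P_{u,v}$.

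WLSW leave out edges with coefficient zero. Keeping them adds only paths of weight zero, so no effect changes, and it lets us specify a channel without knowing the parameters.

From now on fix a shock $\varepsilon_i$, $i\le K$, and an outcome $x_j$. We identify a path from $\varepsilon_i$ to $x_j$ with the set $p=\{k_1<\dots<k_m\}\subseteq\{1,\dots,j-1\}$ of its intermediate indices, and we always put $k_{m+1}=j$. The empty set is the direct edge. A *transmission channel* is a set $P\subseteq\mathcal P_{\varepsilon_i,x_j}$, and its *transmission effect* is

$$
\mathcal Q_\xi(P)=\xi\sum_{p\in P}w_j(p),\qquad w_j(p)=\Omega_{k_1,i}\prod_{a=1}^{m}B_{k_{a+1},k_a}. \tag{4}
$$

## 4 Main Results

Theorems 1 to 4 carry the numbers they have in WLSW. The main result, Theorem 4, depends only on Section 3.

### 4.1 Potential Outcomes

An *assignment* for $x_j$ is a vector $e\in\{0,\xi\}^{2^{j-1}}$. Split it into consecutive blocks $e^{(1)},\dots,e^{(j-1)}$, where $e^{(k)}$ has length $2^{k-1}$, followed by one last entry $e^{(0)}$. The nested potential outcome of system (2) and its effect are

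$$
x_j^*(e)=\sum_{k=1}^{j-1}B_{j,k}\,x_k^*(e^{(k)})+\Omega_{j,i}\,e^{(0)}+\sum_{l\ne i}\Omega_{j,l}\,\varepsilon_l,
\qquad
\mathcal C_j(e)=\mathbb E[x_j^*(e)-x_j^*(0)]. \tag{5}
$$

**Theorem 1.** In model (1) under Assumptions 1 and 2, every $P\subseteq\mathcal P_{\varepsilon_i,x_j}$ has an assignment $e$ with $\mathcal Q_\xi(P)=\mathcal C_j(e)$. Conversely, every assignment $e$ has such a set $P$.

### 4.2 Properties of TCA

#### 4.2.1 Total Effects

**Theorem 2.** In model (1) under Assumptions 1 and 2, with $\mathbf 1$ a vector of ones:

(i) $\mathcal Q_\xi(\mathcal P_{\varepsilon_i,x_j})=\mathcal C_j(\xi\mathbf 1)=\xi\Phi_{j,i}$;

(ii) $\sum_a\mathcal Q_\xi(P_a)=\xi\Phi_{j,i}$ whenever $P_1,\dots,P_k$ partition $\mathcal P_{\varepsilon_i,x_j}$;

(iii) $\sum_a\mathcal C_j(e_a)=\xi\Phi_{j,i}$ whenever the assignments $e_1,\dots,e_k$ sum to $\xi\mathbf 1$.

#### 4.2.2 Identification Requirements

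As in WLSW, the reduced form is taken to be statistically identified. The question is how much structural information must be added to it.

**Theorem 3.** In model (1) under Assumptions 1 and 2, the reduced form and the column $\Phi_{\cdot,i}$ determine every transmission effect of $\varepsilon_i$. The reduced form and the first $K$ entries of that column already suffice.

#### 4.2.3 IRF Sufficiency

**Theorem 4.** Let model (1) be an SVAR satisfying Assumptions 1 and 2, and put $M=\tilde\Phi\operatorname{diag}(\tilde\Phi)^{-1}$. Then

$$
B=I-M^{-1},\qquad \Omega=M^{-1}\Phi, \tag{6}
$$

and the following hold.

(i) For all $r<s$, $\ \mathcal Q_1(\mathcal P_{x_r,x_s})=\tilde\Phi_{s,r}/\tilde\Phi_{r,r}$.

(ii) For every channel $P\subseteq\mathcal P_{\varepsilon_i,x_j}$ there is a function $f:\mathbb R^{n\times n}\times\mathbb R^{n\times n}\to\mathbb R$, not depending on the model parameters, such that $\mathcal Q_\xi(P)=f(\Phi,\tilde\Phi)$. It is given by

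$$
f(\Phi,\tilde\Phi)=\xi\sum_{\{k_1<\dots<k_m\}\in P}(M^{-1}\Phi)_{k_1,i}\prod_{a=1}^{m}(I-M^{-1})_{k_{a+1},k_a}. \tag{7}
$$

To have $f$ defined everywhere, set it to zero at arguments where an inverse does not exist. Such arguments never arise from the model. Parts (i) and (ii) are WLSW's Theorem 4, with the function written out. Note that (7) uses only the $i$th column of $\Phi$.

### 4.3 Channels Defined by Few Variables

Many channels restrict only which variables in a set $N$ a path visits. For these, (6) can be applied to a submatrix. Submatrices keep their original row and column labels.

**Proposition 1.** Under the conditions of Theorem 4, let $N\subseteq\{1,\dots,j-1\}$ be non-empty, let $S=N\cup\{j\}$, and put

$$
\bar B=I-(M_{S,S})^{-1},\qquad \bar\omega=(M_{S,S})^{-1}\Phi_{S,i}.
$$

(i) For any $\{k_1<\dots<k_m\}\subseteq N$, the paths $p$ with $p\cap N=\{k_1,\dots,k_m\}$ together have effect $\xi\,\bar\omega_{k_1}\prod_{a=1}^m\bar B_{k_{a+1},k_a}$.

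(ii) The paths that visit $N$ at least once together have effect

$$
\xi\,M_{j,N}(M_{N,N})^{-1}\Phi_{N,i}. \tag{8}
$$

Any Boolean formula in the variables of $N$ describes a disjoint union of the sets in part (i). Its effect therefore depends only on $\Phi_{S,i}$ and $M_{S,S}$. The last column of $M_{S,S}$ is a unit vector, so only the Cholesky shocks indexed by $N$ are needed.

## 5 An Application to Government Spending Channels

WLSW order military news, defence spending and GDP in that sequence, and assume an underlying SVAR. Their implementation channel consists of the paths to GDP at horizon $h$ that visit defence spending at some horizon $0,\dots,h$. Their anticipation channel is its complement.

Let $d_m$ and $g_m$ be the horizon-$m$ responses of defence spending and GDP to a unit news shock. Let $\tilde d_m$ and $\tilde g_m$ be their responses to the second Cholesky shock, scaled so that $\tilde d_0=1$. Take $N$ to be the $h+1$ defence spending nodes. Responses depend only on the time elapsed since the shock, so $M_{N,N}$ is lower-triangular with entries $\tilde d_{m-k}$. By (8),

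$$
\text{implementation effect}=\sum_{m=0}^{h}\tilde g_{h-m}z_m,\qquad z_m=d_m-\sum_{k=0}^{m-1}\tilde d_{m-k}z_k .
$$

The anticipation effect is $g_h$ minus this sum.

The recursion takes $O(h^2)$ operations, whereas the full inclusion–exclusion expansion into products of IRFs has $2^{h+1}-1$ terms. WLSW's edge-deletion algorithm also avoids that expansion, but it takes $B$ and $\Omega_{\cdot,i}$ as inputs. The recursion uses only the four IRFs.

The numbers $-z_m$ are the scaled Cholesky shocks that would hold defence spending at zero after the news. The algebra is therefore that of the offsetting-shock experiments of Bernanke et al. (1997) and Sims and Zha (2006), although the offsetting shocks here need not be structural.

## 6 Conclusion

In an SVAR, IRFs are sufficient for transmission effects because they determine the transmission graph itself. The SVAR restriction enters the proof at one point: it ensures that each Cholesky shock appears in a single equation of the systems form. With moving average terms a shock also appears in later equations, and WLSW's Appendix F shows that the IRFs up to horizon $h$ can then fail to be sufficient.

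## Appendix A: Proofs

### A.1 Proof of the Main Theorem

**Proof of Theorem 4.** Since $u_t=L^{-1}Q'\varepsilon_t$, we have $\Sigma=L^{-1}(L^{-1})'$. The matrix $L^{-1}$ is lower-triangular with positive diagonal, so

$$
\operatorname{chol}(\Sigma)=L^{-1},\qquad \gamma_t=Q'\varepsilon_t . \tag{A.1}
$$

In an SVAR, $\Omega=I_{h+1}\otimes DQ'$. System (2) thus reads $x=Bx+\Delta\gamma$, where $\Delta=I_{h+1}\otimes D$ is diagonal and invertible. Hence

$$
\tilde\Phi=(I-B)^{-1}\Delta . \tag{A.2}
$$

By (3), $(I-B)^{-1}$ has a unit diagonal. Therefore $\operatorname{diag}(\tilde\Phi)=\Delta$ and

$$
M=(I-B)^{-1}=I+B+\dots+B^{n-1}. \tag{A.3}
$$

By the definition of the matrix product, $(B^m)_{s,r}$ is the total weight of the paths from $x_r$ to $x_s$ with $m$ edges. The $(s,r)$ entry of (A.3) is therefore part (i).

Inverting (A.3) gives $B=I-M^{-1}$, and (2) then gives $\Omega=(I-B)\Phi=M^{-1}\Phi$. This is (6). Substituting (6) into definition (4) gives part (ii). $\square$

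### A.2 Proofs of the Remaining Results

**Proof of Theorem 1.** The argument is WLSW's recursive expansion, written with subsets. Label the entries of an assignment $e$ for $x_j$ recursively. The last entry gets the label $\emptyset$. The entry of $e^{(k)}$ that has label $p$ in an assignment for $x_k$ gets the label $p\cup\{k\}$. A non-empty set has a unique largest element $k$, so each subset of $\{1,\dots,j-1\}$ is used exactly once. Write $e[p]$ for the entry labelled $p$.

By (5), $\mathcal C_j(e)=\Omega_{j,i}\,e[\emptyset]+\sum_{k=1}^{j-1}B_{j,k}\,\mathcal C_k(e^{(k)})$. By (4), $w_j(\emptyset)=\Omega_{j,i}$ and $w_j(p\cup\{k\})=B_{j,k}w_k(p)$ for $p\subseteq\{1,\dots,k-1\}$. Induction on $j$ now gives

$$
\mathcal C_j(e)=\sum_{p\subseteq\{1,\dots,j-1\}}e[p]\,w_j(p). \tag{A.4}
$$

So $\mathcal C_j(e)=\mathcal Q_\xi(P)$ when $e[p]$ equals $\xi$ on $P$ and zero elsewhere. Every $P$ defines such an assignment, and every assignment has this form. $\square$

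**Proof of Theorem 2.** The paths from $\varepsilon_i$ to $x_j$ with $m$ intermediate nodes have total weight $(B^m\Omega)_{j,i}$. Summing over $m$ and using (2) and (3) gives $\sum_pw_j(p)=\Phi_{j,i}$. With (4) and (A.4), this proves (i). Part (ii) follows because (4) is additive over disjoint sets, and part (iii) because (A.4) is linear in $e$. $\square$

**Proof of Theorem 3.** The derivation of (A.1) did not use the SVAR restriction, so $\Sigma$ determines $L$ and $D$. Since $Q'A_m^*=LF_m$, the reduced form determines $B$. Then $\Omega_{\cdot,i}=(I-B)\Phi_{\cdot,i}$, and (4) involves nothing else.

For the second claim we argue as WLSW do. The first $K$ entries of $\Phi_{\cdot,i}$ form the $i$th column $\phi$ of $(A_0^*)^{-1}$. As $Q'=L(A_0^*)^{-1}$ and $Q'\Psi_m=L\Theta_m(A_0^*)^{-1}$, the blocks of $\Omega_{\cdot,i}$ are $DL\phi,\ DL\Theta_1\phi,\dots,DL\Theta_h\phi$. $\square$

**Proof of Proposition 1.** For $r<s$ in $S$, let $W_{s,r}$ be the total weight of the paths from $x_r$ to $x_s$ with no intermediate index in $S$. Set $W_{s,r}=0$ for $r\ge s$. Define $v_s$ in the same way for paths from $\varepsilon_i$ to $x_s$.

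By Theorems 4(i) and 2(i), the corresponding unrestricted totals are $M_{s,r}$ and $\Phi_{s,i}$. Cut each path to $x_s$ at the last node of $S$ that it meets before $x_s$, if there is one. This gives

$$
M_{S,S}=I+WM_{S,S},\qquad \Phi_{S,i}=v+W\Phi_{S,i}.
$$

Hence $W=\bar B$ and $v=\bar\omega$.

A path with $p\cap N=\{k_1,\dots,k_m\}$ splits uniquely at $x_{k_1},\dots,x_{k_m}$ into pieces with no intermediate index in $S$. Conversely, any choice of such pieces joins up to such a path. Weights multiply, which proves (i).

By (i) with $m=0$, the paths that avoid $N$ have total weight $\bar\omega_j$, so the others have total weight $\Phi_{j,i}-\bar\omega_j$. Since $M_{N,j}=0$ and $M_{j,j}=1$, the system $M_{S,S}\bar\omega=\Phi_{S,i}$ reads

$$
M_{N,N}\bar\omega_N=\Phi_{N,i},\qquad \Phi_{j,i}-\bar\omega_j=M_{j,N}\bar\omega_N .
$$

Eliminating $\bar\omega_N$ proves (ii). $\square$
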